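# INDUCTIVE INFERENCE OF FUNCTIONS WITH AN ARBITRARY SEQUENCE IN PLACE OF THE COIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy receives the values of a function from a computable numbering $\tau_0,\tau_1,\dots$ of total functions, and must converge to an index of this function. On $\tau_n$ a deterministic strategy may need order $n$ mind changes. Podnieks showed that about $\ln n$ suffice with a fair coin. We replace the coin by an **arbitrary** binary sequence $A$ and determine its worth. Let $I$ be the largest amount by which $A$ lowers the Kolmogorov complexity of a string of length at most $\log n$. Up to factors polynomial in $\log n$, a computable nondecreasing bound on mind changes can be met on all numberings if and only if it is at least $n/2^I$. Further, $O(\log n)$ mind changes using the first $O(\log n)$ bits of $A$ are possible on all numberings exactly when $A$ has positive effective Hausdorff dimension. For sequences whose complexity grows at a prescribed slower rate (under a doubling condition), we find the worst-case number of mind changes up to a constant factor. Finally, every rational number between 0 and 1 is the optimal exponent of $n$ for some $A$.

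## 1. Definitions and Results

All numberings are computable numberings of total functions on the natural numbers. Let $A$ be an infinite binary sequence, and $A{\restriction}j$ its first $j$ bits.

An **$A$-strategy** is a Turing machine with oracle $A$ which reads $f(0),f(1),\dots$ and prints hypotheses $h_0,h_1,\dots$, using only $f(0),\dots,f(t)$ for $h_t$. It **identifies** $f$ if the hypotheses form an infinite sequence converging to an $n$ with $\tau_n=f$. A **mind change** is a $t$ with $h_t\ne h_{t+1}$. A probabilistic strategy is such a machine with $A$ drawn by coin tossing.

A **bound** is a computable nondecreasing function from positive integers to positive integers (formulas are rounded up). We say that $A$ **attains $b$ on $\tau$** if some $A$-strategy identifies every $\tau_n$ and makes $O(b(\ell))$ mind changes whenever $n<2^\ell$. We say that $A$ **attains $b$** if it does so on every numbering. Thus $\ell$ plays the role of $\log n$. Logarithms are binary, and $O(\log\ell)$ means $O(\log(\ell+1))$.

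Trying the indices in turn attains $2^\ell$, and a computable $A$ attains no bound $o(2^\ell)$ [Ba 74]. With a fair coin the exact estimate is $\ln n+o(\log n)$, with probability tending to 1 ([Po 75], [Po 77]; see also [FBP 91]). We ask which property of the coin causes this exponential gain, and whether the gain is possible without it.

Let $C(x\mid y)$ be plain Kolmogorov complexity, and $C^A$ the same with oracle $A$ [LV 08]. We say that $A$ **compresses to $g$** if there is a constant $c$ such that, for every $\ell$, some string $x$ of length $\ell$ satisfies

$$C(x\mid\ell)\ge \ell-c,\qquad C^A(x\mid\ell)\le\log g(\ell)+c .$$

This condition does not mention numberings or inference.

**THEOREM 1.** Let $g(\ell)\le 2^\ell$ be a bound. If $A$ compresses to $g$, then $A$ attains $g(\ell)\log\bigl(2^{\ell+2}/g(\ell)\bigr)$.

**THEOREM 2.** There is a numbering $\tau^*$ such that, for every $A$ and every bound $g$, if $A$ attains $g$ on $\tau^*$, then $A$ compresses to $g$.

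In particular, $A$ attains some bound $o(2^\ell)$ if and only if it compresses to some bound $o(2^\ell)$. The same equivalence holds for bounds polynomial in $\ell$. To cover all rates in one formula, put

$$I_A(\ell)=\max\{C(x)-C^A(x):\ |x|\le\ell\}.$$

Let the **exponent** of $A$ be the infimum of the rationals $\beta>0$ such that $A$ attains $2^{\beta\ell}$.

**COROLLARY.** For every $A$ and every bound $g$, the sequence $A$ attains $g(\ell)\ell^a$ for some constant $a$ if and only if

$$I_A(\ell)\ge\ell-\log g(\ell)-O(\log\ell).$$

Hence the exponent of $A$ equals $1-\liminf I_A(\ell)/\ell$.

To this precision, each bit of information that $A$ has about a short string halves the number of mind changes. The string need not be related to the numbering, and no other property of $A$ matters.

If the bits read are also counted, there is an exact criterion for logarithmic complexity. The effective Hausdorff dimension of $A$ is $\dim A=\liminf C(A{\restriction}j)/j$ [Ma 02].

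**THEOREM 3.**

a) Let $\alpha>0$ and $a>1/\alpha$. For every numbering there is one machine which identifies every $\tau_n$ with every oracle. For $n<2^\ell$ it reads only the first $a\ell+O(1)$ oracle bits. If $\dim A\ge\alpha$, it makes $O(\ell)$ mind changes with oracle $A$.

b) Let $a>0$. Suppose an $A$-strategy identifies every $\tau^*_n$, and for $n<2^\ell$ it makes $O(\ell)$ mind changes and reads only the first $a\ell+O(1)$ bits. Then $\dim A\ge1/a$.

For example, take any generator which gives every initial segment of length $j$ probability at most $2^{-\alpha j}$. Its bits may be dependent, and its distribution unknown and noncomputable. By the Borel–Cantelli lemma its output has dimension at least $\alpha$ almost surely. So, with probability 1, a single run serves all the $\tau_n$ with $O(\log n)$ mind changes.

Now consider weaker sequences. A **schedule** is a computable integer function $m$ with $m(0)=0$ and $m(\ell+1)\ge m(\ell)+2$. Call $A$ **$m$-complex** if $C(A{\restriction}m(\ell))\ge\ell-O(\log\ell)$.

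**THEOREM 4.** Let $m$ be a schedule with $m(2\ell)=O(m(\ell))$, and put

$$G(\ell)=\frac{m(\ell)}{\log(2m(\ell)/\ell)}.$$

a) Every $m$-complex sequence attains $G$.

b) There are an $m$-complex $A$, a numbering $\tau$ and a constant $c>0$ with the following property. Every $A$-strategy which identifies all the $\tau_n$ makes, for infinitely many $\ell$, at least $cG(\ell)$ mind changes on some $\tau_n$ with $n<2^\ell$.

Among these schedules, therefore, exactly the linear ones guarantee $O(\log n)$ mind changes. The lower bound allows the strategy to read arbitrarily much of $A$ and to diverge on other oracles.

**THEOREM 5.** Every rational $\beta$ with $0<\beta<1$ is the exponent of some sequence.

Earlier work on oracles in inductive inference mainly asks which classes become identifiable ([AB 91], [KS 96]). Here all the classes are identifiable, and the question is the rate.

The upper bounds use a string of high complexity to select an order for trying the indices. The table of orders is obtained by the usual random construction of dispersers ([Si 88], [RT 00]). Such tables are applied to Kolmogorov complexity in [FHPVW 11]. Theorem 2 is an incompressibility form of the linear lower bound of [Ba 74]. A related description of dimension by the number of oracle bits read appears in [Do 08].

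The lower bounds in Theorems 4 and 5 combine two methods. One is Podnieks' exclusion of hypotheses, with his estimate for the whole distribution of mind changes [Po 77]. The other is the forcing by weights with which Miller built a Turing degree of dimension $1/2$ [Mi 11].

## 2. Proofs

Fix a numbering. When $\ell$ is given, put

$$E_t(f)=\{i<2^\ell:\ \tau_i(j)=f(j)\text{ for all }j<t\}.$$

**Enumeration along** an ordering $\pi$ of the numbers below $2^\ell$ outputs the $\pi$-first element of $E_t(f)$, as long as this set is nonempty.

A **listing procedure** is an algorithm with oracle $A$ which, given $\ell$ and access to $f$, enumerates a set $W(\ell,f)$ of numbers below $2^\ell$. This set must contain an index of $f$ whenever $f$ has an index below $2^\ell$.

**LEMMA 1.** Let a listing procedure and a computable sequence $\ell_1<\ell_2<\dots$ be given. There is an $A$-strategy which identifies every $f$ in the numbering as follows. Let $J$ be least such that $f$ has an index below $2^{\ell_J}$. Then the strategy calls the procedure only for $\ell_1,\dots,\ell_J$, and makes at most $\sum_{j\le J}|W(\ell_j,f)|$ mind changes.

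In particular, if $b$ is an unbounded bound and $|W(\ell,f)|=O(b(\ell))$ uniformly in $f$, then $A$ attains $b$ on $\tau$.

PROOF. Start with the hypothesis 0. At step $t$, find the least $j$ such that some index below $2^{\ell_j}$ agrees with the values seen. Run the procedure for $\ell_j$ for $t$ steps, stopping if it asks for an unseen value. If the current hypothesis is refuted and an unrefuted index has been listed, switch to that index.

The number $j$ never exceeds $J$ and eventually equals $J$. Each switch goes to a new element of one of the lists. The final hypothesis is correct, since otherwise it would be refuted and replaced.

For the last assertion, let the $\ell_j$ be those $\ell$ for which $\lfloor\log b(\ell)\rfloor<\lfloor\log b(\ell+1)\rfloor$. If $f$ has an index below $2^\ell$, then $\sum_{j\le J}b(\ell_j)\le4b(\ell)$. Q.E.D.

**LEMMA 2.** Let $c$ be a constant and $s(\ell)\ge1$ a computable integer function. There is an algorithm which, given $\ell$, a string $x$ of length $\ell$ and access to $f$, enumerates $O(s(\ell))$ numbers below $2^\ell$. If $C(x\mid\ell)\ge\ell-c$ and $f$ has more than $2^{\ell-s(\ell)}$ indices below $2^\ell$, then one of these indices is enumerated.

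**LEMMA 3.** Let $c$ be a constant, and let $u(\ell)\ge0$ and $k(\ell)\le\ell$ be computable integer functions. Put $H=u(\ell)+\ell\,2^{\ell-k(\ell)}$. There are a computable function

$$r(\ell)=O\bigl(H/\log(2H/\ell)\bigr)$$

and orderings $\pi(\ell,x)$, computable from $\ell$ and a string $x$ of length $u(\ell)$, with the following property. If $C(x\mid\ell)\ge k(\ell)-c$, then enumeration along $\pi(\ell,x)$ produces fewer than $r(\ell)$ different hypotheses on every $f$.

Let $Z_1,Z_2,\dots$ be independent 0–1 variables with $P\{Z_j=1\}=1/j$.

**LEMMA 4.** Let $m$ be a schedule. Let $N(L)\ge1$ and $r(L)\ge0$ be computable integer functions, with $N$ nondecreasing, such that for all large $L$

$$P\{Z_2+\dots+Z_{N(L)}\ge r(L)\}\ \ge\ 2^{\,r(L)-m(L)/3}.\tag{1}$$

Then there are an $m$-complex $A$ and a numbering $\tau$ with the following property. Every $A$-strategy which identifies all the $\tau_n$ makes, for infinitely many $L$, at least $r(L)$ mind changes on some $\tau_n$ with $n<L\,2^LN(L)$.

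Lemmas 2 and 3 are proved in Section 3, and Lemma 4 in Sections 4 and 5.

PROOF OF THEOREM 1. Put $s=\ell+1-\lceil\log g(\ell)\rceil$, so that $2^{\ell-s}\le g(\ell)$. Using $A$, enumerate the $O(g(\ell))$ strings $x$ of length $\ell$ with $C^A(x\mid\ell)\le\log g(\ell)+c$. For each of them, list the output of Lemma 2. Also list the first set $E_t(f)$ of size at most $2^{\ell-s}$, if there is one.

The first part finds an index of $f$ when there are more than $2^{\ell-s}$ of them below $2^\ell$. Otherwise the second part lists them all. The list has $O(g(\ell)s)$ elements. The function $g(\ell)\log(2^{\ell+2}/g(\ell))$ is nondecreasing and unbounded, so Lemma 1 applies. Q.E.D.

PROOF OF THEOREM 2. Identify a positive integer with its binary expansion, and let $\tau^*_0$ be the zero function. For $n$ of binary length $\ell$, put $\tau^*_n(0)=\ell$. For $t\ge1$, put $\tau^*_n(t)=1$ if some program of length less than $\ell-1$ prints $n$ on input $\ell$ within $t$ steps, and $\tau^*_n(t)=0$ otherwise.

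The indices of $f_\ell=(\ell,0,0,\dots)$ are exactly the $n$ of length $\ell$ with $C(n\mid\ell)\ge\ell-1$. Such $n$ exist by counting. The final hypothesis $x$ of a successful strategy on $f_\ell$ is one of them.

Given $A$, $\ell$ and the exact number of mind changes on $f_\ell$, we find $x$ by simulation. So $C^A(x\mid\ell)\le\log g(\ell)+O(1)$. Q.E.D.

PROOF OF THE COROLLARY. Necessity follows from Theorem 2, because the condition $\ell$ changes complexities by $O(\log\ell)$.

For sufficiency, let $y$ achieve the maximum $I_A(\ell)$. Let $p$ be the first program of length $C(y)$ found to print $y$. Then

$$|p|\le\ell+O(1),\qquad C(p)\ge|p|-O(1),\qquad C^A(p)\le C^A(y)+O(\log\ell).$$

Choose $z$ of length $\max(0,\ell-|p|)$ with $C(z\mid p)\ge|z|$, and let $x$ be the first $\ell$ bits of $pz$. Symmetry of information [LV 08] gives $C(p,z)=C(p)+C(z\mid p)+O(\log\ell)$. Therefore

$$C(x\mid\ell)\ge\ell-O(\log\ell),\qquad C^A(x\mid\ell)\le\ell-I_A(\ell)+O(\log\ell)\le\log g(\ell)+O(\log\ell).$$

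Apply Lemma 3 with $u=\ell$ and $k=\ell-O(\log\ell)$. Then $r(\ell)$ is polynomially bounded. For each string of length $\ell$ satisfying the last inequality for $C^A$, list the first $r(\ell)$ different hypotheses along its ordering. This is a listing procedure with $g(\ell)\ell^{O(1)}$ elements, and Lemma 1 applies. The formula for the exponent follows by taking $g=2^{\beta\ell}$. Q.E.D.

PROOF OF THEOREM 3. a) Choose rationals $a'>1/\alpha$ and $q>1$ with $a'q\le a$. Apply Lemma 3 with $u=\lceil a'\ell\rceil$, $k=\ell$ and $c=0$. List all hypotheses produced along $\pi(\ell,A{\restriction}u)$. This is a listing procedure for every $A$. If $\dim A\ge\alpha$, then $C(A{\restriction}u\mid\ell)\ge\ell$ for all large $\ell$, so the lists have $O(\ell)$ elements.

Use Lemma 1 with $\ell_1=1$ and $\ell_{j+1}=\lceil q\ell_j\rceil$. For $n<2^\ell$ we have $\ell_J\le q\ell+1$ and $\sum_{j\le J}\ell_j=O(\ell)$. This gives both estimates.

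b) The simulation in the proof of Theorem 2 now needs only $A{\restriction}j$, for any $j\ge a\ell+O(1)$, and $O(\log\ell)$ further bits. Hence $C(A{\restriction}j)\ge\ell-O(\log\ell)$. For each $j$, take the largest admissible $\ell$. Q.E.D.

PROOF OF THEOREM 4. a) The string $x=A{\restriction}m(2\ell)$ satisfies $C(x\mid\ell)\ge\ell-O(1)$. Apply Lemma 3 with $u=m(2\ell)$ and $k=\ell$, and list the $O(G(\ell))$ hypotheses along $\pi(\ell,x)$. For $m\ge2\ell$ the expression $m/\log(2m/\ell)$ increases in both variables. So $G$ is an unbounded bound, and Lemma 1 applies.

b) Put $v=2m(L)/L\ge4$, $N=2^L$ and $r=\lfloor m(L)/(9\log v)\rfloor$. Let $q$ be the power of two with $v\le q<2v$. The doubling condition makes $m$ polynomially bounded. So, for large $L$, each interval $(2^i,2^{i+1}]$ with $\lfloor L/2\rfloor\le i<L$ can be cut into $q$ equal parts with integer endpoints. This gives at least $m(L)\ge r$ parts.

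A part $(a,a+d]$ contains a $j$ with $Z_j=1$ with probability $d/(a+d)\ge1/(4v)$, independently of the other parts. Thus the probability in (1) is at least $(4v)^{-r}$. Since $(8v)^r\le v^{3r}\le2^{m(L)/3}$, condition (1) holds.

Lemma 4 gives $r(L)$ mind changes on an index below $2^{3L}$, for infinitely many $L$. By the doubling condition, $G(3L)=O(r(L))$ for large $L$. Q.E.D.

PROOF OF THEOREM 5. For $L\ge1$ put

$$N=2^{\lceil\beta L/(1-\beta)\rceil},\qquad r=N-1,\qquad m(L)=3N\log(2N)+2L.$$

The probability in (1) is $1/N!$, so (1) holds. The sequence $A$ of Lemma 4 needs $N-1$ mind changes on indices below $L2^LN=N^{1/\beta+o(1)}$, infinitely often. Its exponent is therefore at least $\beta$.

Given $\ell$, put $L=\lceil(1-\beta)\ell\rceil$. Apply Lemma 3 to $x=A{\restriction}m(L)$, with $k=L-O(\log\ell)$. Then $H\le2^{\beta\ell}(\ell+1)^{O(1)}$, so by Lemma 1 the exponent is at most $\beta$. Q.E.D.

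## 3. Proofs of Lemmas 2, 3

In this section $n=2^\ell$ and $[n]=\{0,\dots,n-1\}$. A **tree** is a family of nonempty subsets of $[n]$, including $[n]$, in which any two members are nested or disjoint. A tree has fewer than $2n$ members, and they are all intervals in a suitable ordering of $[n]$. So there are at most $n!\,(n^2)^{2n}\le n^{5n}$ trees.

The nonempty sets $E_t(f)$, over all $t$ and $f$, form a tree. On $\tau_i$ they run through the members containing $i$, in decreasing order. On any other $f$ they run through an initial part of such a chain.

We use the following observation twice.

(∗) Suppose that from $\ell$ and an integer $d\ge0$ we can enumerate a set of fewer than $2^{k(\ell)-d}$ strings. Each of them satisfies $C(x\mid\ell)\le k(\ell)-d+2\log(d+1)+O(1)$. So, for a sufficiently large constant $d$, none of them satisfies $C(x\mid\ell)\ge k(\ell)-c$.

PROOF OF LEMMA 2. Write $s=s(\ell)$. In a tree, call $[n]$ the **head** of rank 0. If $E$ is a head of rank $j$, the maximal members inside $E$ of size at most $|E|/2$ are heads of rank $j+1$. The members inside $E$ of size greater than $|E|/2$ form a chain. Call the smallest of them the **core** $E^*$.

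Keep only the heads of size greater than $n/2^s$. Their ranks are less than $s$, and heads of equal rank are disjoint. So there are at most $s2^s$ of them.

To each string $x$ we shall assign a tuple of orderings $\pi_0,\dots,\pi_{s-1}$ of $[n]$. The algorithm works while $|E_t(f)|>n/2^s$. It maintains the current head, replacing it by $E_t(f)$ when this set falls to at most half the size of the head. If the current head has rank $j$, it outputs the $\pi_j$-first element of $E_t(f)$.

While the head is $E$, we have $E^*\subseteq E_t(f)\subseteq E$. So there are at most $Y(E)+1$ different outputs during this time, where $Y(E)$ counts the elements of $E$ that precede all of $E^*$ in $\pi_j$. Call a tuple **bad** for the tree if $\sum(Y(E)+1)\ge r$ along some chain of heads, where $r=2^{d+6}s$.

For uniformly random orderings, $P\{Y(E)\ge y\}\le2^{-y}$, so $2^{Y(E)/2}$ has expectation less than 4. Along a chain these variables are independent, and there are at most $s2^s\le4^s$ maximal chains. By Markov's inequality, a random tuple is bad with probability at most

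$$q=16^s\,2^{-(r-s)/2}<2^{-16s\,2^d}.$$

Badness depends only on the heads and their cores. These form a tree with at most $2n$ members and fewer than $8^s$ members. Name the members by positive numbers below $8^s$. To describe the configuration, give the smallest member containing each index, the parent of each member, and the core of each head. This takes at most $5n$ names, with 0 for an absent entry. So there are at most $2^{15sn}$ configurations.

Assign independent random tuples to the $n$ strings $x$. The probability that at least $n/2^d$ of them are bad for some one tree is at most

$$2^{15sn}\,2^n\,q^{\,n/2^d}<1.$$

Hence some assignment has fewer than $2^{\ell-d}$ bad tuples for every tree. Find one by exhaustive search.

For the actual numbering, we can enumerate the strings $x$ which give $r$ different outputs on some $\tau_i$, $i<n$. Their tuples are bad. Fix $d$ by (∗), and stop the algorithm after $r$ different outputs.

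Suppose $C(x\mid\ell)\ge\ell-c$ and $f$ has more than $n/2^s$ indices below $n$. Then the algorithm never stops. Eventually $E_t(f)$ consists of these indices, and the output is one of them. Q.E.D.

PROOF OF LEMMA 3. Call an ordering **bad** for a tree if, for some $i$, the members containing $i$ have at least $r$ different first elements.

Refine such a chain to $F_1\subset\dots\subset F_n$ with $|F_j|=j$. In a random ordering, the element added at step $j$ is first in $F_j$ with probability $1/j$, and these events are independent. This is the independence of records [Re 62], and the uniform case of Podnieks' lemma on the independence of mind changes. So a random ordering is bad with probability at most

$$n\,P\{Z_1+\dots+Z_n\ge r\}\le n\,\frac{(1+\ell\ln2)^r}{r!}\le n\Bigl(\frac{5\ell}{r}\Bigr)^r=:q.$$

Let $r$ be the least positive integer with

$$r\log\frac r{5\ell}>u+\ell+5\ell\,2^{\ell-k+d}.\tag{2}$$

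Assign independent random orderings to the $2^u$ strings, and put $t=\lceil2^{k-d}\rceil$. The probability that at least $t$ of them are bad for some one tree is at most $n^{5n}(2^uq)^t$. By (2), this is less than 1. So exhaustive search finds an assignment with fewer than $2^{k-d}$ bad orderings for every tree.

For the actual numbering, the strings with bad orderings can be enumerated by simulation on $\tau_0,\dots,\tau_{n-1}$. Fix $d$ by (∗). The required property follows.

It remains to estimate $r$. Put $v=2H/\ell\ge2$ and $r_0=\lceil2^{d+4}H/\log v\rceil$. Then $r_0/(5\ell)\ge1.6\,v/\log v\ge\sqrt v$. So the left side of (2) at $r_0$ is at least $8\cdot2^dH$, while the right side is at most $6\cdot2^dH$. Hence $r\le r_0$. Q.E.D.

## 4. Proof of Lemma 4

A **node** of **level** $\ell$ is a string of length $m(\ell)$. We write $\lambda(\rho)$ for the level of $\rho$. The children of a node are its extensions at the next level. There are at least four of them.

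For a finite set $U$ of nodes, define a **weight** $w_U$. Put $w_U(\rho)=1$ if $\rho$ has a prefix in $U$ (possibly $\rho$ itself). Put $w_U(\rho)=0$ if $\rho$ has neither a prefix nor an extension in $U$. Otherwise put

$$w_U(\rho)=\min\Bigl(1,\ \tfrac12\sum_{\rho'\text{ child of }\rho}w_U(\rho')\Bigr).\tag{3}$$

Then (3) holds at every node, and $w_U$ increases with $U$. For infinite $U$, take the supremum over finite subsets. Equation (3) is preserved. By induction, the weight of the empty node is at most $\sum_{\rho\in U}2^{-\lambda(\rho)}$.

All our measures $\mu$ are supported on finite sets of pairwise incomparable nodes, called **leaves**. By $\mu[\rho]$ we denote the total mass of the leaves extending $\rho$.

**LEMMA 5.** Let the leaves of $\mu$ extend the node $\sigma$, and let $\mu[\rho]\le2^{\lambda(\sigma)-\lambda(\rho)}$ for every node $\rho$ extending $\sigma$. Then, for every $U$,

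$$\sum_{\rho\text{ leaf}}\mu(\rho)\,w_U(\rho)\le w_U(\sigma).$$

PROOF. We show, from the leaves towards $\sigma$, that the part of the sum over leaves extending $\rho$ is at most $2^{\lambda(\sigma)-\lambda(\rho)}w_U(\rho)$. If $\rho$ is a leaf, or $w_U(\rho)=1$, this follows from the hypothesis. Otherwise add the inequalities for the children and use (3). Q.E.D.

**The numbering.** Number effectively all triples $(M,\sigma,S)$ consisting of an oracle machine, a node, and a program enumerating a set of nodes. Triple number $e$ receives the indices $2^e(2j+1)-1$, $j\ge0$.

Cut these indices into consecutive blocks. For $L=1,2,\dots$ take one block of $N(L)$ indices for each string $y$ of length $L$. The indices in these blocks are below $2^{e+2}2^LN(L)$.

Give each block its own code $z$. All its functions will take the value $z$ at 0. The **target** of the block is $f=(z,0,0,\dots)$. For a set $E$ of its indices, let $V(E)$ consist of the nodes $\rho$ such that $M$, reading oracle bits only from $\rho$, prints an element of $E$ on $f$. This set is computably enumerable.

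**LEMMA 6.** Consider the block of $(M,\sigma,S),L,y$. Write $L_0=\lambda(\sigma)$ and $r=r(L)$, and let $p$ be the probability in (1). The functions of the block can be defined, effectively in these data, so that the set $E$ of indices of its target $f$ is nonempty and one of the following holds.

(i) Some node $\rho$ properly extending $\sigma$ has $w_{S\cup V(E)}(\rho)<1$.

(ii) There is a measure $\nu_y$ of total mass at least $p$, whose leaves extend $\sigma y$ and have level at least $L_0+L$. Each leaf either has a prefix in $S$, or makes $M$ print $r+1$ different hypotheses on $f$. For nodes of level at least $L_0+L$,

$$\nu_y[\rho]\le2^{\,r+1+2L+m(L_0)-m(L_0+L)}\cdot2^{L_0-\lambda(\rho)}.\tag{4}$$

Lemma 6 is proved in Section 5. It completes the definition of $\tau$.

**The sequence.** A **condition** is a pair $(\sigma,S)$, where $\sigma$ is a node, $S$ is a computably enumerable set of nodes, and $w_S(\sigma)<1$. We build conditions in rounds. In each round $\sigma$ is properly extended, and $S$ is kept or enlarged. Let $A$ be the union of the nodes $\sigma$.

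No prefix of $A$ lies in any of the sets $S$. Otherwise a later condition would have weight 1.

Start with the empty node and with the set of all nodes $\rho$ of levels $\ell\ge1$ such that $C(\rho)<\ell-2\log\ell-2$. Its weight is at most $\sum1/(2\ell^2)<1$. This choice makes $A$ $m$-complex.

Each round treats one machine $M$, and each machine is treated infinitely often. Let $(\sigma,S)$ be the current condition, $e$ a number of $(M,\sigma,S)$, and $L_0=\lambda(\sigma)$. Choose $L$ larger than in all earlier rounds, such that (1) holds and

$$L\ge2^{e+2},\qquad m(L)/6\ge1+m(L_0).$$

Consider the $2^L$ blocks belonging to $e$ and $L$.

*Case 1: one of them satisfies (i).* Pass to the condition $(\rho,S\cup V(E))$. With oracle $A$, the machine $M$ then prints no index of the target of this block. So it fails to identify a function of the numbering.

*Case 2: all of them satisfy (ii).* Normalize each $\nu_y$ to mass $2^{-L}$, and let $\mu$ be the sum of these measures. We check the hypothesis of Lemma 5.

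Let $\rho$ extend $\sigma$ and have level $L_0+i$ with $i<L$. It has at least $i$ bits after $\sigma$. The first $L$ bits after $\sigma$ are uniform under $\mu$, so $\mu[\rho]\le2^{-i}$.

A node $\rho$ of level at least $L_0+L$ determines $y$. By (4), (1) and $L\le m(L)/2$,

$$\mu[\rho]\le p^{-1}2^{\,r+1+L+m(L_0)-m(L_0+L)}\,2^{L_0-\lambda(\rho)}\le2^{\,1+m(L_0)-m(L)/6}\,2^{L_0-\lambda(\rho)}\le2^{L_0-\lambda(\rho)}.$$

Since $\mu$ has mass 1 and $w_S(\sigma)<1$, Lemma 5 gives a leaf $\rho$ with $w_S(\rho)<1$. Pass to the condition $(\rho,S)$. This leaf has no prefix in $S$. So, with oracle $A$, the machine $M$ makes at least $r(L)$ mind changes on the target of one of the blocks. That target has an index below $L2^LN(L)$.

If $M$ identifies all the $\tau_n$ with oracle $A$, then Case 2 occurs in every round that treats $M$. This proves Lemma 4.

## 5. Exclusion Algorithm

We prove Lemma 6. Podnieks' exclusion procedure waits until a strategy answers with probability close to 1. Our machine may answer only on a very thin set of oracles, so we build the probability distribution during the procedure.

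The procedure maintains a set $E$ of **live** indices, initially the whole block. At each step of its computation, every live function receives one more value 0. An excluded function receives one value 1, followed by zeros. If the procedure halts, the remaining live function is completed by zeros.

Thus all the functions are total and uniformly computable, whether or not the procedure halts. The indices of $f$ are exactly those which are never excluded.

**Extending a leaf $\rho$.** Enumerate $S$ and $V(E)$ until the finite set $U$ obtained satisfies $w_U(\rho)\ge1/2$. If this never happens, $E$ stays fixed forever and (i) holds. From now on, suppose that every such wait ends.

Start a random walk at $\rho$. While the current node has no prefix in $U$, move to a child with probability proportional to its weight $w_U$. The walk visits only nodes of positive weight, so it stops after a bounded number of moves.

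By (3), a move from $\rho'$ to $\rho''$ has probability at most $w_U(\rho'')/(2w_U(\rho'))$. Multiplying these bounds gives

$$P\{\text{the walk visits }\rho'\}\le2\cdot2^{\lambda(\rho)-\lambda(\rho')}.\tag{5}$$

Replace $\rho$ by the possible endpoints of the walk, and divide its mass according to their probabilities. All these numbers are computable rationals.

Give each new leaf a **label** in $E$. If a prefix of the leaf has been enumerated into $V(E)$, use a live index printed by $M$ with that prefix. Otherwise the leaf has a prefix in $S$, and we use $\min E$.

**The procedure.** Begin with the uniform distribution $\nu$ on the nodes of level $L_0+L$ extending $\sigma y$. Each has mass

$$2^{\,L+m(L_0)-m(L_0+L)}.\tag{6}$$

Extend every leaf, and give all resulting leaves the **counter** 0. A leaf with counter $r$ is **finished** and is never changed again.

While $|E|>1$, exclude one live index, chosen as described below. Then extend every unfinished leaf labelled by this index, using the reduced set $E$. The resulting leaves receive the old counter plus one.

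**The choice of index.** Put $Q(j,i)=P\{Z_2+\dots+Z_j\ge i\}$ and

$$\Psi=\sum_{\rho\text{ leaf}}\nu(\rho)\,Q\bigl(|E|,\ r-\operatorname{counter}(\rho)\bigr).$$

Initially $\Psi=p$. Extension preserves mass, so the value of $\Psi$ after any proposed exclusion can be computed before the extensions are carried out.

Every unfinished leaf has a live label. If $|E|=j$, a uniformly chosen live index equals this label with probability $1/j$. Moreover,

$$Q(j,i)=\tfrac1j\,Q(j-1,i-1)+\bigl(1-\tfrac1j\bigr)Q(j-1,i).$$

Finished leaves always contribute their whole mass. Hence the average of the new values of $\Psi$ over all $j$ choices equals the old value. Exclude the least index for which $\Psi$ does not decrease.

At the end $|E|=1$, and $\Psi$ equals the mass of the finished leaves. Let $\nu_y$ be the restriction of $\nu$ to these leaves. Its mass is at least $p$.

The $r+1$ labels in the history of a finished leaf are different, since each was excluded before the next was chosen. If the leaf has no prefix in $S$, all of them were printed by $M$.

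Finally, at most $r+1$ extensions occur along any path. So (5) and (6) give

$$\nu_y[\rho]\le2^{r+1}\cdot2^{\,L+m(L_0)-m(L_0+L)}\cdot2^{\,L_0+L-\lambda(\rho)},$$

which is (4). Thus (ii) holds. Q.E.D.

**Concluding remark.** A useful sequence need not compute a random one. There is a Turing incomplete computably enumerable set $A$ with $K^A(x)\le K^{\emptyset'}(x)+O(1)$, where $K$ is prefix complexity. Like every incomplete computably enumerable set, it computes no sequence of positive dimension (for these facts see [Ni 09]). The halting problem finds an incompressible string of each length, so $I_A(\ell)=\ell-O(\log\ell)$. By the Corollary, this $A$ attains a bound polynomial in $\log n$.

Theorems 1 and 2 differ by a factor of at most $\ell+2$. They therefore do not decide exactly which sequences give $O(\log n)$ mind changes when the number of oracle bits is unrestricted. We leave this open, together with the leading constants in the estimates of mind changes.
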